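# Depth-Width Trade-offs for Typical Chaotic Maps: Exponential Lower Bounds at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatziafratis, Nagarajan, Panageas and Wang showed that the iterates of an interval map with a period other than a power of two are hard for shallow ReLU networks. Their lower bound on the width, like its later refinements, has the form $\rho^{k/l}$ for $k$ iterations and $l$ layers. It says nothing once $l$ is comparable to $k$.

We show that for almost every map of finite smoothness the depth can be removed from the exponent. For almost every Lipschitz map with a point of period 3, a network of any depth needs about $\varphi^{k/2}$ neurons, where $\varphi$ is the golden ratio, to have classification error below $\frac12-\frac1k$ on a sample that the $k$-th iterate classifies perfectly. We obtain the optimal exponent for every period that is not a power of two and every Hölder class. More generally, in every dimension, we identify a dynamical quantity that gives the exact exponent of width times depth for almost every individual map. For hyperbolic interval maps we express it through entropies and Lyapunov exponents. The lower bound comes from the identity $f^k\circ f=f\circ f^k$, which turns any approximation of $f^k$ into many local constraints on $f$.

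## 1 Introduction

A basic problem in the approximation theory of neural networks is to determine how much width can be saved by adding layers. Telgarsky [Tel15, Tel16] showed that the saving can be exponential. The $k$-th iterate of the tent map oscillates about $2^k$ times, while a ReLU network with $l$ layers of $u$ units has at most $(2u)^l$ affine pieces.

Chatziafratis, Nagarajan, Panageas and Wang [CNPW20] traced this phenomenon to periodic points. Let $f:[0,1]\to[0,1]$ be continuous, with a cycle of period $mp$, where $m$ is a power of two and $p>1$ is odd. They construct a sample that $f^{mk}$ classifies correctly and on which every network with $u\le\rho^{k/l}/8$ has error at least $1/4$. Here $\rho>1$ solves $\rho^{p-1}-\rho^{p-2}=1$.

No bound that holds for *all* such maps can remain exponential at depth $k$, since the iterates of a piecewise linear map have networks of that depth and constant width. We show that these maps are exceptional. For a typical map, the relevant resource is the product $ul$ rather than the power $u^l$.

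### 1.1 Periods and Entropy

We write $h(f)$ for the topological entropy of $f$, and $\rho_p$ for the largest root of $z^p-2z^{p-2}-1$. Thus $\rho_3=\varphi$ and $\rho_p>\sqrt2$. The root $\rho_p$ is at least the root used in [CNPW20]. The following result is a quantitative companion to Sharkovsky's theorem.

**Theorem 1.1** ([BGMY80]; see also [ALM00]). *A continuous interval map with a cycle of period $mp$ satisfies $h(f)\ge\frac1m\log\rho_p$. Equality holds for some such map.*

### 1.2 Ripples on a Tent Map: A Motivating Example

The following heuristic predicts our exponents. Divide $[0,1]$ into intervals of length $\delta$, and on each add to the tent map a ripple of random height at most $\delta^r$. This is the size allowed by smoothness of order $r$. Distances double at each step, so the ripples become visible after $k=r\log_2(1/\delta)$ steps. Even a rough picture of $f^k$ should then reveal about $2^{k/r}$ independent bits. A network stores about $(ul)^2$ bits, which suggests $ul\gtrsim2^{k/(2r)}$.

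The difficulty is that an orbit meets many ripples, and each ripple changes which ones are met later. A general map also has critical points and contracting regions. The argument in Section 4 avoids following perturbed orbits.

### 1.3 Informal Statements of Main Theorems

We consider self-maps of $[0,1]^d$ with Hölder smoothness $r\ge1$, where $r=1$ means Lipschitz. "Almost every" means with probability one after an arbitrarily small random perturbation of any given map (Definition 2.1). Network weights are arbitrary real numbers.

**Theorem 1.2.** *For almost every interval map $f$ of smoothness $r$ with a cycle of period $mp$, the following holds for every $\eta>0$ and all large $k$. There is a sample that $f^{mk}$ classifies correctly, with a margin independent of $k$, on which every network with*
$$ul\le\rho_p^{\left(\frac1{2r}-\eta\right)k}$$
*has error at least $\frac12-\frac1k$. The exponent $\frac1{2r}$ is optimal for every $m$, $p$ and $r$.*

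This is exponentially stronger than $\rho_p^{k/l}$ at each fixed depth $l>2r$. For Lipschitz maps, that means from three layers on. It remains exponential for every subexponential depth. A version in terms of entropy holds in all dimensions when $r>1$.

The second theorem determines the trade-off map by map. It uses an exponent $\sigma(f)$, defined in Section 2 without reference to networks.

**Theorem 1.3.** *In every dimension, for almost every $f$ with $\sigma(f)>0$, the product $ul$ needed to approximate $f^k$ uniformly to inverse polynomial accuracy has upper exponential growth rate exactly $\sigma(f)/2$. This holds for all depths from a constant $l_0$ up to $e^{\sigma(f)k/2}$. For Lipschitz interval maps, $l_0=2$. For hyperbolic interval maps with $r>1$,*
$$\sigma(f)=\sup_\mu\frac{h_\mu}{1+(r-1)\lambda_\mu/R_\mu},$$
*and the rate is a true limit, already at fixed accuracy.*

In this formula $\mu$ is an ergodic measure on the repelling set, with entropy $h_\mu$ and Lyapunov exponent $\lambda_\mu$. The number $R_\mu$ is the largest expansion rate that can be reached from $\mu$.

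The formal statements are Corollary 4.3 and Proposition 6.1 for Theorem 1.2, and Corollary 5.3 and Theorem 6.2 for Theorem 1.3.

### 1.4 Other Related Work

Three papers refine [CNPW20]. Chatziafratis, Nagarajan and Panageas [CNP20] obtained the base $\rho_p$, and $L^1$ bounds under a condition on the Lipschitz constant. Bu, Zhang and Luo [BZL20] gave width bounds $e^{\Omega(kh(f)/l)}$ for uniform approximation. Sanford and Chatziafratis [SC22] obtained larger bases from the order type of a cycle. All three count oscillations, so their exponents carry the factor $1/l$. Safran [Saf26] separates adjacent depths in growing dimension, whereas our dimension is fixed.

Lower bounds for randomly chosen smooth functions appear in [MMR99, GKV20]. There the random function is itself the target, and the error tends to zero. Our target depends nonlinearly on the random function, and the error may stay fixed.

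We use several known techniques:

- counting the labelings produced by networks [War68, BMM98];
- boosting by majority vote [Fre95];
- storing about $(ul)^2$ bits in a network [BMM98, VYS22, YY26];
- shifting a grid to avoid its boundaries [LSYZ21];
- solving a recurrence in parallel by Newton-type iteration [BZ89].

## 2 Further Background: Typical Maps and Sensitive Cubes

Let $X=[0,1]^d$ with the maximum norm $|\cdot|$. Functions on $X$ are extended to $\mathbb R^d$ by clipping their argument to $X$.

Write $r=q+\alpha$ with $q$ an integer and $0<\alpha\le1$. Let $\mathcal H^r$ be the Banach space of $C^q$ maps $X\to\mathbb R^d$ whose derivatives of order $q$ are $\alpha$-Hölder. Let $\mathcal F^r$ be the open subset of maps with $f(X)\subset(0,1)^d$. Throughout, $L\ge2$ is a Lipschitz constant of $f$. Constants may depend on $f,d,r$, but never on $k$.

A network of depth $l$ and width $u$ has $l$ hidden layers of at most $u$ ReLUs each, and an affine output. Let $W_l(k,\epsilon)$ be the least width of a depth-$l$ network that is within $\epsilon$ of $f^k$ everywhere on $X$.

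Let $\mathcal D_j$ be the set of closed dyadic cubes in $X$ of side $2^{-j}$. We say they have *level* $j$. Fix a smooth function $\phi$ that equals one on $X$ and is supported in $(-1,2)^d$. Let $\phi_Q$ be its copy rescaled to the cube $Q$. Put
$$\xi=\sum_{j\ge0}\frac{2^{-jr}}{(j+1)^3}\sum_{Q\in\mathcal D_j}\xi_Q\phi_Q,$$
where the $\xi_Q\in\mathbb R^d$ are independent with density $2^{-d}e^{-\|w\|_1}$. Almost surely $\max_{Q\in\mathcal D_j}|\xi_Q|=O(j+1)$, so the series converges in $\mathcal H^r$.

**Definition 2.1** (Almost every). A property holds for *almost every* $f\in\mathcal F^r$ if the following is true for each $f_0\in\mathcal H^r$ and $\kappa>0$. With probability one, $f_0+\kappa\xi$ either has the property or lies outside $\mathcal F^r$.

This is a concrete form of prevalence [HSY92]. From now on, $v$ denotes a uniform random point of $[-1,1]^d$.

**Definition 2.2** (Sensitive and steep cubes). A dyadic cube $Q$ of side $\delta$ is *$(k,\epsilon)$-sensitive* if some $y\in Q$, called a *witness*, satisfies
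$$\mathbb E_v\left|f^k\big(f(y)+\delta^rv\big)-f^{k+1}(y)\right|>\epsilon .$$
It is *$(k,\epsilon)$-steep* if there are $y\in Q$ and $y'\in X$ with $|y-y'|\le\delta^r$ and $|f^k(y)-f^k(y')|>\epsilon$.

Let $S_k(\epsilon)$ be one plus the number of sensitive cubes of all levels. Let $V_k(\epsilon)$ be one plus the number of steep cubes. Set
$$\sigma(f)=\sup_{a>0}\ \limsup_{k\to\infty}\frac1k\log S_k(k^{-a}).$$

Either property forces $L^k\delta^r>\epsilon$. So only levels $O(k+\log(1/\epsilon))$ occur, and $\sigma(f)$ is finite.

**Lemma 2.3.** $V_{k+1}(2^{d+1}\epsilon)\le C\,S_k(\epsilon)$.

*Proof.* Fix an integer $b$ with $2^b\ge L$. Let $Q$ be $(k+1,2^{d+1}\epsilon)$-steep, of level $j\ge b$, with points $y,y'$ as in the definition. Put $\tau=2^{-(j-b)r}$, so that $|f(y)-f(y')|\le\tau$.

The cubes of radius $\tau$ around $f(y)$ and $f(y')$ share at least a fraction $2^{-d}$ of their volume. Each common point $z$ satisfies
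$$|f^k(z)-f^{k+1}(y)|+|f^k(z)-f^{k+1}(y')|>2^{d+1}\epsilon .$$
Hence $y$ or $y'$ is a witness for a $(k,\epsilon)$-sensitive cube of level $j-b$. Each such cube arises from boundedly many $Q$, and there are boundedly many cubes of level less than $b$. ∎

## 3 Periods Force Many Sensitive Cubes

This section concerns a fixed map. By Theorem 1.1, its result applies to every period that is not a power of two.

**Theorem 3.1.** *Let $f\in\mathcal F^r$, where $d=1$ or $r>1$. For every $\eta>0$ there is $\epsilon>0$ such that $S_k(\epsilon)\ge e^{(h(f)/r-\eta)k}$ for all large $k$.*

We may assume $h(f)>0$. By Lemma 2.3 it suffices to count steep cubes.

### 3.1 Warm up: Lipschitz interval maps

Let $r=d=1$. Starting from $[0,1]$, bisect steep intervals until none is left. The result is a partition into at most $V_k(\epsilon)$ intervals, on each of which $f^k$ varies by at most $\epsilon$.

As in [CNPW20], let $\mathrm C_{x,y}(f^k)$ be the number of times $f^k$ crosses $[x,y]$. If $y-x>\epsilon$, every crossing contains a division point in its interior. Therefore
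$$\mathrm C_{x,y}(f^k)\le V_k(\epsilon).\tag{3.1}$$

Misiurewicz's horseshoe theorem [ALM00] provides an integer $t$, an interval $J$, and $M\ge\max(2,e^{(h(f)-\eta/2)t})$ disjoint closed subintervals of $J$ whose images under $f^t$ contain $J$. None of the intervals $f^i(J)$ with $0\le i<t$ is a point, and $f^{tj+i}$ crosses $f^i(J)$ at least $M^j$ times. Take $\epsilon$ smaller than the lengths of these $t$ intervals. Then (3.1) proves Theorem 3.1 in this case.

### 3.2 Every smoothness greater than one

Let $r>1$ and $\beta=\min(1,r-1)$, so that $Df$ is $\beta$-Hölder. By the variational principle there is an ergodic measure $\mu$ whose entropy $h_\mu>0$ is as close to $h(f)$ as we wish. Its top Lyapunov exponent $\lambda$ is positive by Ruelle's inequality. Fix $\gamma>0$ so small that
$$(1+\beta)(\lambda-\gamma)>\lambda+\gamma.\tag{3.2}$$

For suitably large $n$ and $M$, the continuous function $\psi=\frac1n\max(\log\|Df^n\|,-M)$ has $\int\psi\,d\mu<\lambda+\gamma/2$. Cut an orbit into blocks of length $n$ and average over the $n$ possible offsets. This gives, for all $z$ and $t$,
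$$\log\|Df^t(z)\|\le C+\sum_{i<t}\psi(f^iz).\tag{3.3}$$

**Small balls have small measure.** By (3.3), uniform continuity of $\psi$ and Birkhoff's theorem, the following holds for small $\epsilon_0$ and $\mu$-almost every $z$. If the orbit of $z'$ stays within $\epsilon_0$ of the orbit of $z$ before time $t$, then $\|Df^t(z')\|\le C(z)e^{(\lambda+\gamma)t}$.

By induction and the mean value inequality, the ball of radius $\epsilon_0e^{-(\lambda+\gamma)j}/C(z)$ around $z$ lies in
$$B_j(z,\epsilon_0)=\{z':|f^tz'-f^tz|\le\epsilon_0\text{ for all }t\le j\}.$$
The Brin–Katok theorem [BK83] states that, for $\mu$-almost every $z$,
$$\lim_{\epsilon_0\to0}\liminf_{j\to\infty}-\tfrac1j\log\mu(B_j(z,\epsilon_0))=h_\mu .$$
So for $\mu$-almost every $z$ there is $\delta_0(z)>0$ with
$$\mu(B(z,\delta))\le\delta^{h_\mu/(\lambda+2\gamma)}\qquad\text{for all }\delta\le\delta_0(z).\tag{3.4}$$

**Many orbits expand steadily.** We claim that there are $c,C>0$ and, for every $k$, a set $E_k\subset\operatorname{supp}\mu$ of measure at least $c$ whose points $z$ satisfy:

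- **(a)** some vector $w$ has $|Df^k(z)w|=1$ and $|Df^t(z)w|\le e^{-(\lambda-\gamma)(k-t)}$ for $0\le t\le k$;
- **(b)** $\|Df^{t-i}(f^iz)\|\le Ce^{\lambda(t-i)+\gamma(k-i)}$ for $0\le i\le t\le k$.

For (a) we use Pliss's argument. At a typical point $z_0$, Oseledets' theorem gives a vector $w_0$ with growth rate $\lambda$. The sequence $\log|Df^t(z_0)w_0|-(\lambda-\gamma)t$ equals $\gamma t+o(t)$, and its increments are at most $\log L$. So the times at which it attains its running maximum have lower density at least $2c:=\gamma/\log L$. If $T\ge k$ is such a time, then $f^{T-k}z_0$ satisfies (a). By Birkhoff's theorem, (a) holds on a set of measure at least $2c$.

For (b), apply Birkhoff's theorem backwards in the natural extension of $(f,\mu)$. There is $C$ such that for each $k$, outside a set of measure $c$,
$$\Big|\sum_{i\le a<k}\psi(f^az)-(k-i)\int\psi\,d\mu\Big|\le C+\frac\gamma4(k-i)\qquad(0\le i\le k).$$
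Subtracting the sums for $i$ and $t$ and using (3.3) gives (b).

**Steady expansion gives steep cubes.** Let $z\in E_k$ and put $e_t=f^t(z+2\epsilon w)-f^t(z)$. Since $\operatorname{supp}\mu\subset f(X)$, we have $z+2\epsilon w\in X$ for small $\epsilon$. Taylor's formula gives
$$e_t=2\epsilon\,Df^t(z)w+\sum_{i<t}Df^{t-i-1}(f^{i+1}z)\,O(|e_i|^{1+\beta}).$$
Suppose $|e_i|\le3\epsilon e^{-(\lambda-\gamma)(k-i)}$ for all $i<t$. By (b) and (3.2), the sum has norm at most
$$C\epsilon^{1+\beta}e^{-\lambda(k-t)}\sum_{i<t}e^{[\lambda+\gamma-(1+\beta)(\lambda-\gamma)](k-i)}<\epsilon e^{-\lambda(k-t)},$$
provided $\epsilon$ is below a constant independent of $k$. Together with (a), this continues the induction and gives $|e_k|>\epsilon$. Also $|e_0|\le e^{-(\lambda-\gamma)k}$.

Let $\delta$ be the least dyadic side length with $\delta^r\ge e^{-(\lambda-\gamma)k}$. Every cube of side $\delta$ that meets $E_k$ is $(k,\epsilon)$-steep. For large $k$, (3.4) applies on a subset of $E_k$ of measure at least $c/2$. Hence
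$$V_k(\epsilon)\ge\frac c2\,\delta^{-h_\mu/(\lambda+2\gamma)}\ge c'\exp\Big(\frac{kh_\mu}{r}\cdot\frac{\lambda-\gamma}{\lambda+2\gamma}\Big).$$
Taking $\gamma$ small completes the proof of Theorem 3.1. ∎

## 4 Lower Bounds for DNNs of Every Depth

A *sample for $f^k$ with margin $1/n$* is a nonempty finite list of points of $X$, possibly with repetitions, labeled by $0$ and $1$ as follows. For some coordinate $i$ and some $x$, we have $f^k_i\le x$ at the points labeled $0$ and $f_i^k\ge x+1/n$ at the points labeled $1$.

A scalar network classifies by comparing its output with $x+1/(2n)$. Its classification error is the fraction of the list that it gets wrong.

**Theorem 4.1.** *For almost every $f\in\mathcal F^r$ there is $C$ with the following property. For all integers $k,n\ge3$ there is a sample for $f^k$ with margin $1/n$ on which every network with*
$$(ul)^2\le\frac{S_k(C/n)}{(kn)^C}$$
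*has classification error at least $\frac12-\frac1k$. In particular, no such network is uniformly within $1/(3n)$ of $f^k$.*

### 4.1 A fixed guess for the iterates is unlikely to be right

**Lemma 4.2.** *Fix $f_0,\kappa,L$ and let $f=f_0+\kappa\xi$. There is $C$ such that the following holds for all $k\ge3$, $0<\epsilon\le1$, $N\ge1$ and all Borel maps $G,H:X\to X$. The event*
$$f\in\mathcal F^r,\quad\operatorname{Lip}f\le L,\quad\|f^k-G\|_\infty\le\epsilon,\quad\|f^{k+1}-H\|_\infty\le\epsilon,\quad S_k(8\epsilon)\ge N$$
*has probability at most $(k/\epsilon)^C\exp(-N(\epsilon/k)^C)$.*

*Proof.* On this event, all $(k,8\epsilon)$-sensitive cubes have level at most some $J=O(k/\epsilon)$. Let $b\ge0$ be the least integer with $2^{-b}\le\kappa(J+1)^{-3}$. Then $2^b$ is polynomially bounded in $k/\epsilon$, so the claim is trivial unless $N\ge2^{bd+2}$. In that case at least $N/2$ sensitive cubes have level at least $b$.

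Split each $\mathcal D_i$ into $2^d$ classes according to the parities of the cube coordinates. For some $i\le J-b$ and some class $\mathcal C\subset\mathcal D_i$, at least
$$N'=\frac{N}{2^{bd+d+1}(J+1)}$$
cubes of $\mathcal C$ contain a sensitive cube of level $i+b$. At the cost of a factor $2^d(J+1)$ in probability, we fix $i$ and $\mathcal C$.

Condition on all coefficients other than $(\xi_Q)_{Q\in\mathcal C}$. For distinct $Q,Q'\in\mathcal C$, the function $\phi_{Q'}$ vanishes on $Q$. So on each $Q\in\mathcal C$,
$$f=\tilde f+a\xi_Q,\qquad a=\kappa(i+1)^{-3}2^{-ir}\ \ge\ \tau:=2^{-(i+b)r},$$
where $\tilde f$ is now deterministic. Define the deterministic Borel sets
$$\begin{aligned}A_Q&=\{w\in\mathbb R^d:\ |G(\tilde f(y)+aw)-H(y)|\le2\epsilon\text{ for all rational }y\in Q\},\\ B_Q&=\{w\in A_Q:\ \mathbb P_v[w+(\tau/a)v\notin A_Q]\ge4\epsilon\}.\end{aligned}$$
On our event $\xi_Q\in A_Q$ for every $Q\in\mathcal C$, because $f^k(f(y))=f^{k+1}(y)$.

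Suppose also that $Q$ contains a sensitive cube of level $i+b$. By continuity its witness $y$ can be taken rational. The quantity $|f^k(f(y)+\tau v)-f^{k+1}(y)|$ is at most one and has mean greater than $8\epsilon$. It therefore exceeds $4\epsilon$ with probability at least $4\epsilon$. For those $v$ we have $|G(f(y)+\tau v)-H(y)|>2\epsilon$. Thus $\xi_Q\in B_Q$.

A shift of norm at most one changes the density of $\xi_Q$ by a factor at most $e^d$. Hence
$$4\epsilon\,\mathbb P[\xi_Q\in B_Q]\le\mathbb P[\xi_Q+(\tau/a)v\notin A_Q]\le e^d\,\mathbb P[\xi_Q\notin A_Q].$$
It follows that the independent nonnegative variables
$$Y_Q=\mathbf 1_{A_Q}(\xi_Q)+4\epsilon e^{-d}\,\mathbf 1_{B_Q}(\xi_Q)$$
have mean at most one. On our event their product is at least $(1+4\epsilon e^{-d})^{N'}$. Markov's inequality finishes the proof. ∎

### 4.2 From fixed guesses to classification error

*Proof of Theorem 4.1.* Fix $f_0$ and $\kappa$. By taking a countable union, we may restrict to maps with $\operatorname{Lip}f\le L$ for a fixed integer $L$. Put
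$$\Gamma=2^{-kn}\mathbb Z^d\cap X,\qquad\epsilon=(2L+1)/n.$$
The statement is vacuous for $n\le C$. We may therefore assume $\epsilon\le1$ and $L^k2^{-kn}\le1/n$.

**Counting labelings.** A network has $P=O(u^2l)$ parameters. Fix the activation pattern on $\Gamma$ of all layers before a given one. The preactivations of the given layer are then at most $u|\Gamma|$ polynomials of degree at most $l+1$ in the parameters. By Warren's bound [War68], they take at most $(O(ul|\Gamma|))^P$ sign patterns. Multiply over the layers and the output, as in [BMM98]. All networks with $ul\le s$ together produce at most
$$\exp\big(O(s^2\log(2s|\Gamma|))\big)$$
labelings of $\Gamma$.

Let $M$ be the least odd integer above $k^2\log|\Gamma|$. Let $\mathcal G(k,n,s)$ consist of the maps $G:X\to X$ of the following form. The input is rounded to $\Gamma$. Each output coordinate is the mean of $n$ majority votes, each taken among $M$ of these labelings. This family is deterministic, and
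$$\log|\mathcal G(k,n,s)|\le(kn)^{O(1)}s^2\log(2s).$$

**Using commutation.** The $L$-Lipschitz self-maps of $X$ have a uniform $1/n$-net of size $\exp(n^{O(1)})$. Suppose $\|f^k-G\|_\infty\le2/n$, and let $\bar f$ be a net element within $1/n$ of $f$. Since $f^{k+1}=f\circ f^k$, the map $H=\bar f\circ G$ is within $\epsilon$ of $f^{k+1}$.

Apply Lemma 4.2 to all these pairs $(G,H)$. For a large constant $C_1$, the implication
$$\operatorname{dist}(f^k,\mathcal G(k,n,s))\le\frac2n\quad\Longrightarrow\quad S_k(8\epsilon)<(kn)^{C_1}s^2\log(2s)\tag{4.1}$$
fails with probability at most $2^{-k-n-s}$. By Borel–Cantelli it almost surely fails for only finitely many triples. Enlarging $C_1$, depending on $f$, removes these.

Now let $s=\lfloor(S_k(C/n)/(kn)^C)^{1/2}\rfloor$. We may assume $s\ge1$, and we have $\log(2s)=O(kn)$. If $C$ is large enough, the right side of (4.1) is false. So no member of $\mathcal G(k,n,s)$ is within $2/n$ of $f^k$.

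**Finding a hard sample.** Suppose every sample with margin $1/n$ admits a network with $ul\le s$ and error below $\frac12-\frac1k$. For a coordinate $i$ and an integer $0\le a<n$, let $\Gamma_{i,a}$ be the set of grid points with $f^k_i\notin(\frac an,\frac{a+1}n)$. Label them by the side on which $f^k_i$ lies.

Rational distributions on $\Gamma_{i,a}$ are samples, and there are finitely many labelings. By continuity and the minimax theorem, some distribution over networks labels each point of $\Gamma_{i,a}$ correctly with probability at least $\frac12+\frac1k$. By Hoeffding's inequality, the majority of $M$ independent draws errs at a given point with probability at most $e^{-2M/k^2}<1/|\Gamma|$. So some majority vote $c_{i,a}$ is correct on all of $\Gamma_{i,a}$.

Let $z\in\Gamma$ with $f^k_i(z)\in[\frac{a_0}n,\frac{a_0+1}n]$. Then $c_{i,a}(z)=1$ for $a<a_0$ and $c_{i,a}(z)=0$ for $a>a_0$. Hence $\frac1n\sum_ac_{i,a}$ is within $1/n$ of $f^k_i$ on $\Gamma$. This gives a member of $\mathcal G(k,n,s)$ within $2/n$ of $f^k$ on $X$, a contradiction. ∎

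Take $\epsilon$ from Theorem 3.1 and fix $n\ge\max(3,C/\epsilon)$ in Theorem 4.1. With Theorem 1.1, we obtain the lower bound announced in the introduction.

**Corollary 4.3** (Classification error at every depth). *Let $d=1$ or $r>1$. For almost every $f\in\mathcal F^r$ and every $\eta>0$ there is $n$ such that the following holds for all large $k$. On some sample for $f^k$ with margin $1/n$, every network with*
$$ul\le\exp\Big(\Big(\frac{h(f)}{2r}-\eta\Big)k\Big)$$
*has error at least $\frac12-\frac1k$. If $d=1$ and $f$ has period $mp$, the same conclusion holds for $f^{mk}$ and all networks with $ul\le\rho_p^{(1/(2r)-\eta)k}$.*

**Remark 4.4.** For almost every Lipschitz interval map, (3.1) and Lemma 2.3 give a version with only polynomial loss. For fixed $x<y$, the conclusion holds whenever $(ul)^2\le \mathrm C_{x,y}(f^{k+1})/k^{C}$. The number of crossings is thus compared with $(ul)^2$, where [CNPW20] compares it with $(2u)^l$.

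## 5 Matching Upper Bounds for DNNs

The converse to Theorem 4.1 holds for every map.

**Theorem 5.1.** *Let $f\in\mathcal F^r$ and $\zeta>0$. There are $l_0$ and $C$ such that, for all large $k$, all $\epsilon\in[2^{-k},\frac12]$ and all $l\ge l_0$,*
$$W_l(k,\epsilon)\le\Big(\frac k\epsilon\Big)^C\Big(\frac{\sqrt N}{l}+e^{\zeta k}\Big),\qquad\text{where }N=\sum_{0\le t<k}S_t\Big(\frac{\epsilon}{Ck}\Big).$$
*If $l\ge k^C$, the term $e^{\zeta k}$ can be replaced by $1$. If $r=d=1$, one can take $l_0=2$.*

### 5.1 Arithmetic and tables

We compute with binary fixed-point numbers of $O(k)$ digits. An affine threshold test is simulated exactly by two ReLUs if its inputs range over a finite set or stay away from the threshold. Two ReLUs also carry a number to the next layer.

Call a computation *cheap* if it has both of the following implementations:

- **(A)** depth $O(1)$ and width $k^{O(1)}(\sqrt N+e^{\zeta k})$;
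- **(B)** for each integer $D\ge1$, depth $k^{O(1)}D$ and width $k^{O(1)}(1+\sqrt N/D)$.

Cheap computations remain cheap when $k^{O(1)}$ of them run in parallel or $O(1)$ run in series.

We use the following result of [DDFHP19, Theorem 3.1]. A continuous piecewise linear function on a compact interval with at most $U^2D$ breakpoints is computed exactly by a network of width $O(U)$ and depth $2D$.

**Lemma 5.2.** *The following are cheap:*

1. *finding the digits of $\lfloor x\rfloor$ for $0\le x\le2^{O(k)}$, when $x$ keeps a prescribed positive distance from the integers;*
2. *sums of $k^{O(1)}$ numbers, products of two numbers, and comparisons;*
3. *looking up a table with keys and values of $O(k)$ digits and $k^{O(1)}N$ nonzero entries.*

*In implementation (A), tables with $e^{\zeta k}$ entries are also allowed.*

*Proof.* (1) Comparing with $2^b$ thresholds reveals the next $b$ digits, which we then subtract. Use $b=\lceil\zeta k\rceil$ for (A) and $b=1$ for (B).

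(2) These operations have threshold circuits of constant depth and polynomial size [CSV84].

(3) Treat each output digit separately, so that the task is to test membership in a set of $N'$ integers. For (A), interpolate the indicator of this set and apply the cited result with $D=1$.

For (B), put $U=\lceil\sqrt{N'}/D\rceil$. Sort the integers and cut them into at most $U^2D$ blocks of size at most $D$. Encode each block as one integer of $O(kD)$ digits. A piecewise linear function with $O(U^2D)$ breakpoints sends each key to the code of the only block that could contain it. Unpack this code one digit per layer, comparing each entry with the key. This last step takes depth $O(kD)$ and constant width. ∎

**Reduction to a grid.** Choose a dyadic mesh $\Delta=2^{-O(k)}$ with $L^k\Delta\le\epsilon/4$. It suffices to approximate $f^k$ within $\epsilon/2$ on $\Gamma=\Delta\mathbb Z^d\cap X$ by an average of $(k/\epsilon)^{O(1)}$ cheap computations.

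To see this, put $M=\lceil4d/\epsilon\rceil$. For $s=0,\dots,M-1$, run the approximation on $\Delta\lfloor x/\Delta+s/M\rfloor$, taken coordinatewise. Clip each result to $X$ and average over $s$. For a given $x$, at most $d$ values of $s$ put a coordinate of $x/\Delta+s/M$ at distance less than $1/(2M)$ from an integer. For all other $s$ the digits are extracted correctly. The total error is at most $\epsilon/2+\epsilon/4+d/M\le\epsilon$.

The bounds of Theorem 5.1 then follow. For $l$ below a fixed power of $k$, use (A) and pad with identity layers. For larger $l$, use (B) with the largest $D$ that fits.

### 5.2 Lipschitz maps

Let $r=1$. Subdivide $(k,\epsilon/4)$-steep cubes until none is left, and output the value of $f^k$ at the centre of the final cube containing the input. The error is at most $\epsilon/4$.

This value is a telescoping sum over $O(k)$ levels. The term at each level is the change in the value of $f^k$ from the centre of a cube to the centre of its child. It is zero unless the parent is subdivided. Each term is therefore a table with $O(V_k(\epsilon/4))$ nonzero entries, which is $O(N)$ by Lemma 2.3. After rounding the entries, the computation is cheap.

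If also $d=1$, we can instead interpolate $f^k$ linearly on the partition of Section 3.1. This gives $W_2(k,\epsilon)=O(\sqrt{V_k(\epsilon)})=O(\sqrt N)$, so $l_0=2$ works.

### 5.3 Smoother maps have a sparse noisy substitute

Let $r>1$. We keep the fine structure of $f$ only near sensitive cubes, and elsewhere replace it by noise.

Put $\epsilon'=2^{-(r+1)d}\epsilon/(8k)$. Call a dyadic cube *active* if it contains a $(t,\epsilon')$-sensitive cube for some $t<k$, or if its level is at most a large constant $j_1$. Ancestors of active cubes are active. There are $O(kN)$ active cubes, all of level $O(k)$.

Let $\omega(t)=1-3t^2+2|t|^3$ for $|t|\le1$, and $\omega(t)=0$ otherwise. For $z\in2^{-j}\mathbb Z^d\cap X$, the functions $\omega_{j,z}(x)=\prod_i\omega(2^j(x_i-z_i))$ form a $C^1$ partition of unity on $X$. Put $P_j=\sum_z\omega_{j,z}T_z$, where $T_z$ is the Taylor polynomial of $f$ of degree $q$ at $z$. Then $\|P_j-f\|_\infty=O(2^{-jr})$. Fix $j_0$ so that
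$$\Pi_j=P_{j+j_0+1}-P_{j+j_0}\quad\text{satisfies}\quad\|\Pi_j\|_\infty\le2^{-jr}/4\quad\text{for all }j\ge0.$$

Let $\chi_j$ be the sum of $\omega_{j,z}$ over the vertices $z$ of active cubes of level $j$. It equals one on those cubes and vanishes outside them and their neighbours. Define
$$F=P_{j_0}+\sum_{j\ge0}\chi_j\Pi_j,\qquad\theta=\frac14\sum_{j\ge0}2^{-jr}(1-\chi_j),\qquad F_v=F+\theta v.$$
Then $|F-f|\le\theta$ and $0<2\theta\le1$. Moreover,
$$y\text{ lies in an active cube of level }j\quad\Longrightarrow\quad2\theta(y)\le2^{-(j+1)r}.\tag{5.1}$$
In particular, if $j_1$ is large, all the maps $F_v$ send $X$ into one compact subset of its interior.

**Accuracy.** Given $y\in X$, choose $j\ge0$ with $2^{-(j+1)r}<2\theta(y)\le2^{-jr}$. By (5.1), no cube of level $j$ containing $y$ is active. The point $F_v(y)$ is uniform on a subcube of $f(y)+2^{-jr}[-1,1]^d$ of relative volume at least $2^{-(r+1)d}$. Therefore
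$$\mathbb E_v|f^t(F_v(y))-f^{t+1}(y)|\le2^{(r+1)d}\epsilon'=\frac{\epsilon}{8k}\qquad(0\le t<k).$$

Let $z_0=x$ and $z_{t+1}=F_{v_t}(z_t)$, with independent $v_t$. The identity
$$z_k-f^k(x)=\sum_{t<k}\big[f^{k-t-1}(z_{t+1})-f^{k-t}(z_t)\big]$$
gives $\mathbb E|z_k-f^k(x)|\le\epsilon/8$. By Hoeffding's inequality and a union bound over $\Gamma$, we can fix $O(k/\epsilon^2)$ noise sequences whose average endpoint is within $\epsilon/4$ of $f^k(x)$ for every $x\in\Gamma$. It remains to compute $z_k$ cheaply, within $\epsilon/4$, for one fixed sequence.

**One step is cheap.** Apart from $P_{j_0}$ and a constant, $F_v$ is a sum of $O(k)$ terms $\chi_j(\Pi_j-2^{-jr}v/4)$. The $j$-th term is a polynomial of bounded degree on each cube of level $j+j_0+1$, and it vanishes on all but $O(kN)$ of these cubes. Tabulate its coefficients in local coordinates, where they are bounded. By Lemma 5.2, evaluating $F_v$ within $2^{-ak}$ is cheap for each constant $a$.

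The $j$-th term is also $C^1$ and bounded by $2^{-jr}$. Fix $0<\beta<\min(1,r-1)$. By equivalence of norms on polynomials of bounded degree, the term has $C^{1+\beta}$ norm $O(2^{-j(r-1-\beta)})$. These norms are summable. So one constant $B\ge2$, independent of $k,\epsilon,v$, bounds both $\|DF_v\|$ and its $\beta$-Hölder constant.

Evaluating the $k$ steps in series, with $a$ large, gives implementation (B).

### 5.4 Many steps in constant depth

For implementation (A), divide time into $O(1)$ blocks of length at most $T=\lfloor ck\rfloor$, where $c>0$ is a small constant. It is enough to compute one block in constant depth within $2^{-ak}$, for an arbitrary constant $a$. Write $F_0,F_1,\dots$ for the maps in the block, $x$ for its input, and $x_t$ for the exact orbit of $x$.

Put $\delta=B^{-(1+4/\beta)T}$. Round $x$ to a point $\bar x$ of a dyadic grid with mesh between $\delta/2$ and $\delta$. Let $\bar x_t$ be the orbit of $\bar x$, and set
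$$A_t=DF_t(\bar x_t),\qquad\Phi_{t,i}=A_{t-1}\cdots A_i,\qquad\Phi_{t,t}=I.$$
If $c$ is small, this grid has at most $e^{\zeta k}$ points. So all the $\bar x_t$ and $\Phi_{t,i}$ can be looked up.

Start from the approximate orbit $y_t=\bar x_t$ and improve it by the rule
$$y'_0=x,\qquad y'_{t+1}=F_t(y_t)+A_t(y'_t-y_t).$$
In closed form,
$$y'_t=\Phi_{t,0}x+\sum_{i<t}\big(\Phi_{t,i+1}F_i(y_i)-\Phi_{t,i}y_i\big).$$
Thus one round, for all $t$ at once, has implementation (A).

Let $E=\max_t|y_t-x_t|$, and suppose $E\le B^T\delta$, as holds initially. Both $x_t$ and $y_t$ are then within $2B^T\delta$ of $\bar x_t$. Hence
$$|y'_{t+1}-x_{t+1}|\le B|y'_t-x_t|+B(2B^T\delta)^\beta E.$$
Summing this recursion gives
$$\max_t|y'_t-x_t|\le TB^T(2B^T\delta)^\beta E\le B^{-T}E.$$
Clipping $y'_t$ to $X$ does not increase the error.

All numbers involved have size $2^{O(k)}$. With sufficiently many, but $O(k)$, digits, rounding adds at most $\min(\delta,2^{-ak})/4$ to the error in each round. The condition $E\le B^T\delta$ is preserved, and after $O(ak/T)=O(1)$ rounds we have $E\le2^{-ak}$. This completes the proof of Theorem 5.1. ∎

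**Corollary 5.3** (The exact trade-off). *For almost every $f\in\mathcal F^r$ with $\sigma(f)>0$ there is $l_0$ such that every sequence of depths $l_0\le l_k\le e^{\sigma(f)k/2}$ satisfies*
$$\sup_{a>0}\ \limsup_{k\to\infty}\frac1k\log\big(l_k\,W_{l_k}(k,k^{-a})\big)=\frac{\sigma(f)}2 .$$
*The inequality $\le$ holds for every $f\in\mathcal F^r$ with $\sigma(f)>0$.*

*Proof.* For the lower bound, use Theorem 4.1 with $n$ a power of $k$.

For the upper bound, use Theorem 5.1 with $\epsilon=k^{-a}$ and $\zeta=\sigma(f)/2$. The terms of $N$ with $t<\sqrt k$ are $e^{O(\sqrt k)}$. In the other terms, $\epsilon/(Ck)$ is at least a fixed negative power of $t$. Hence $N\le e^{\sigma(f)k+o(k)}$. ∎

## 6 Further Discussions

### 6.1 The exponent forced by a period is optimal

**Proposition 6.1.** *Let $d=1$. For all $r\ge1$, $\gamma>0$ and periods $mp$, there is a nonempty open subset of $\mathcal F^r$ whose maps have a cycle of period $mp$ and satisfy $\sigma(f)\le\frac{\log\rho_p}{mr}+2\gamma$.*

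By Corollary 5.3, for these maps $f^{mk}$ is uniformly approximated within $1/k$ at constant depth and width $\rho_p^{k/(2r)}e^{m\gamma k+o(k)}$. So the exponent in Corollary 4.3 cannot be raised.

*Proof.* Put $n=mp$. Take a map attaining equality in Theorem 1.1, and let $\pi$ be the permutation it induces on its $n$-cycle, numbered from left to right. Let $A$ be the covering matrix: $A_{ii'}=1$ if $[i',i'+1]$ lies between $\pi(i)$ and $\pi(i+1)$, and $A_{ii'}=0$ otherwise. The logarithm of its spectral radius is at most the entropy of that map [BGMY80], which is $\frac1m\log\rho_p$.

Let $c_i=i/(n+1)$ and $\Lambda=4(n+1)$. Build a function with a plateau of height $c_{\pi(i)}$ around each $c_i$. Join consecutive plateaus by ramps of slope $\pm\Lambda$, centred midway between the $c_i$. Smooth the corners in tiny neighbourhoods, and let $J_i$ be the $i$-th ramp with short end pieces removed. Every $f$ close enough to this function in $\mathcal H^r$ has these properties:

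- It is $L$-Lipschitz with $L=\Lambda e^\gamma$, and it expands distances on each $J_i$ by at least $\Lambda e^{-\gamma}$.
- $f(J_i)$ meets $J_{i'}$ only if $A_{ii'}=1$.
- It maps each point outside $\bigcup J_i$ to within $1/(2\Lambda)$ of some $c_i$.
- It contracts $B(c_i,1/\Lambda)$ into $B(c_{\pi(i)},1/\Lambda)$. In particular, it has a cycle of period $n$.

Let $\epsilon\le1/(2\Lambda)$, and consider a $(k,\epsilon)$-sensitive interval of length $\delta\le\epsilon$ with witness $y$. Let $T$ be the smaller of $k$ and the first time the orbit of $y$ is outside $\bigcup J_i$. The last two properties force $L^T\delta^r>\epsilon$. Hence
$$j:=\lfloor\log(\epsilon/\delta)/\log L\rfloor\le T/r\le k/r.$$

The first $j$ points of the orbit of $y$ therefore follow a path of $A$. The points following a given path lie in an interval of length at most $(\Lambda e^{-\gamma})^{-j}\le e^{2\gamma k}L\delta/\epsilon$. Sum over paths and levels, and add the $O(1/\epsilon)$ dyadic intervals longer than $\epsilon$. For $\epsilon=k^{-a}$ this gives $S_k(\epsilon)\le\rho_p^{k/(mr)}e^{2\gamma k+o(k)}$. ∎

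### 6.2 A formula for hyperbolic maps

Let $d=1$ and $r>1$. Let $K$ be the complement of the basins of the cycles whose multipliers have modulus less than one. Call $f$ *hyperbolic* if $0,1\notin K$ and $|Df^n|\ge c\Lambda^n$ on $K$ for some $c>0$, some $\Lambda>1$ and all $n$. Among smooth interval maps, hyperbolicity is an open and dense condition [KSvS07].

For an ergodic measure $\mu$ on $K$, put $\lambda_\mu=\int\log|f'|\,d\mu$. Let $R_\mu$ be the supremum of the Lyapunov exponents of the cycles $P\subset K$ with $\operatorname{supp}\mu\subset\overline{\bigcup_nf^{-n}(P)}$.

**Theorem 6.2.** *If $f\in\mathcal F^r$ is hyperbolic and $h(f)>0$, then*
$$\sigma(f)=\sup_\mu\frac{h_\mu}{1+(r-1)\lambda_\mu/R_\mu},$$
*where $\mu$ ranges over the ergodic measures on $K$. For almost every such $f$, every sufficiently small fixed $\epsilon$ and every fixed $l\ge l_0(f)$,*
$$W_l(k,\epsilon)=e^{\sigma(f)k/2+o(k)}.$$

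The proof is in Appendix A. The formula describes orbits with two phases. The first phase follows $\mu$ and selects one of many small intervals. The second follows the most unstable cycle within reach, and magnifies the details of $f$ on that interval.

### 6.3 What remains open

Apart from Lipschitz interval maps, we have not determined the least depth $l_0$ at which the exponent $\sigma(f)/2$ is reached. For general maps, the matching bounds allow inverse polynomial accuracy, and we do not know whether fixed accuracy always gives the same exponent. As in [CNPW20], our hard samples depend on $k$. We make no claim about average error under Lebesgue measure.

## Appendix A: Proof of Theorem 6.2

The set $K$ is compact, contains no interval, and satisfies $f^{-1}(K)=K$. We use the standard distortion, shadowing and coding properties of such expanding sets [MvS93, PU10]. The symbols $\gtrsim$ and $\asymp$ hide constants independent of $k$ and $\epsilon$.

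- **(H1)** There is $\epsilon_1>0$ such that, for all $z\in K$ and $n$, the map $f^n$ sends an interval $I_n(z)\ni z$ diffeomorphically onto $B(f^nz,\epsilon_1)$, with uniformly bounded distortion.
- **(H2)** There is an open neighbourhood $\mathcal U$ of $K$ such that any point whose orbit stays in $\mathcal U$ up to time $n$ lies in some $I_n(z)$. Outside $\mathcal U$, the derivatives of all iterates are uniformly bounded.
- **(H3)** $K$ splits into finitely many small compact pieces whose itineraries conjugate $f|_K$ to the shift on the paths of a finite directed graph. For a path $w$ with $j$ steps, let $K_w$ be its cylinder. Then $|Df^j|\asymp D_w$ on $K_w$ for some number $D_w$. The cylinder has diameter $O(1/D_w)$ and distance $\gtrsim1/D_w$ from $K\setminus K_w$.

For a vertex $b$, let $R_b>0$ be the supremum of the exponents of the periodic orbits reachable from $b$. Every path splits into boundedly many closed walks and single steps. Hence
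$$|Df^n|\le Ce^{R_bn}\quad\text{on }K_b.\tag{A.1}$$
An ergodic measure $\mu$ lives on one strongly connected component, and $R_\mu=R_b$ for the vertices $b$ of that component. Let $s$ denote the supremum in the theorem.

**Upper bound.** Let $\epsilon=k^{-a}$. Discard the $O(1/\epsilon)$ dyadic intervals longer than $c\epsilon$, for a small constant $c$. Consider a remaining sensitive interval, of length $\delta$ and with witness $y$.

By the mean value theorem, some $y_1$ within $\delta^r$ of $f(y)$ has $|Df^k(y_1)|>\epsilon\delta^{-r}$. This derivative is large, so $y_1\in\mathcal U$. Let $T\le k$ be maximal such that the orbit of $y_1$ stays in $\mathcal U$ up to time $T$. By (H2), $|Df^T(y_1)|\gtrsim\epsilon\delta^{-r}$ and $y_1\in I_T(z_1)$ for some $z_1\in K$. By (H1) and expansion on $K$,
$$|z_1-f(y)|=O(\delta^r/\epsilon),\qquad|Df^k(z_1)|\gtrsim\epsilon\delta^{-r}.$$
Since $f^{-1}(K)=K$, the point $y$ is close to $K$, where $f$ is a local diffeomorphism. So $z_1$ has a preimage $z\in K$ with $|z-y|=O(\delta/\epsilon)$ and $|Df^k(z)|\gtrsim\epsilon\delta^{-r}$.

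There is then $j\le k$ with $|Df^j(z)|\asymp\epsilon/\delta$. Let $w$ be the path formed by the first $j$ steps of $z$, and let $b$ be its last vertex. By (H3), each $w$ arises from $O(1/\epsilon)$ sensitive intervals. By (A.1),
$$D_we^{R_b(k-j)}\gtrsim\epsilon\delta^{-r}\gtrsim D_w^r,\qquad\text{so}\qquad j+\frac{r-1}{R_b}\log D_w\le k+O(1).$$
For given $j$ and $b$, the number of such paths is at most
$$Ce^{sk}\sum_w\exp\Big(-sj-\frac{s(r-1)}{R_b}\log D_w\Big),\tag{A.2}$$
where the sum runs over all paths with $j$ steps that end at $b$.

Each of these paths passes through boundedly many components, and $b$ is reachable from all of them. Every ergodic $\mu$ on such a component has $R_\mu\ge R_b$, and therefore $h_\mu\le s(1+(r-1)\lambda_\mu/R_b)$. By the variational principle for pressure, the potential $-s-s(r-1)R_b^{-1}\log|f'|$ has nonpositive pressure on each of these components. So the sum in (A.2) is at most $e^{o(k)}$, uniformly in $j\le k$. This proves $S_k(k^{-a})\le e^{sk+o(k)}$.

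**Lower bound.** Fix an ergodic $\mu$, a cycle of exponent $R$ reachable from its component, and a small $\gamma>0$. Put
$$j=\Big\lfloor\frac{k}{1+(r-1)\lambda_\mu/R}\Big\rfloor,\qquad\text{so that}\qquad R(k-j)\ge(r-1)\lambda_\mu j.$$
By the Shannon–McMillan–Breiman and Birkhoff theorems, for large $k$ the component contains at least $e^{(h_\mu-\gamma)j}$ paths $w$ with $j$ steps and $|\log D_w-\lambda_\mu j|\le\gamma j$.

Continue each such path by boundedly many steps to the cycle, and then around the cycle forever. This defines a point $z_w\in K_w$ with
$$|Df^k(z_w)|\gtrsim e^{(r\lambda_\mu-\gamma)j}.$$
Let $\delta$ be the least dyadic length above $Ce^{-(\lambda_\mu-\gamma)j}$, with $C$ large. By (H1), every dyadic interval of length $\delta$ that contains some $z_w$ is $(k,\epsilon_1/2)$-steep. By (H3), it contains $O(e^{2\gamma j})$ of the points $z_w$. Hence $V_k(\epsilon_1/2)\gtrsim e^{(h_\mu-3\gamma)j}$.

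Let $\gamma\to0$ and take the supremum over cycles and measures. Lemma 2.3 gives $S_k(\epsilon_1/8)\ge e^{sk-o(k)}$.

Together the two bounds show that $\sigma(f)=s$. The lower bound holds at a fixed accuracy and for all large $k$, so Theorem 4.1 and Corollary 5.3 give the statement about $W_l(k,\epsilon)$. ∎
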